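\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\maj}{MAJ}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Learning with Local Queries: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bary-Weisberg, Daniely and Shalev-Shwartz proved that DNF formulas with
evident examples can be learned with $1$-local membership queries. We
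derive this theorem from one count: the number of leave-one-out mistakes
is at most twice the number of examples that hit a term before it has been
revealed. The proof uses a single sample and no exponential tail estimates.
For $d$ terms on $n$ variables, it lowers the sample size from
$\tilde O(nd/\epsilon^2)$ to $8nd/\epsilon$. The same reasoning gives a
short proof for the original algorithm, unchanged.

Separately, we extend their negative results. We show that
$\left(n^{0.99}\right)$-local queries do not help to learn juntas, decision
trees, sparse polynomials or sparse polynomial threshold functions. This
proves their conjecture for each of these classes that is not already PAC
learnable.
\end{abstract}

\section{Introduction}

A cook who wonders why a dish works can change one ingredient at a time and
write down the changes that spoil it. If the dish works for one clear reason,
the notes reveal that reason. If it works for several reasons, the notes list
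only ingredients common to all of them. So the inferred recipe may be too
permissive, but it is never too strict. When one inferred recipe is more
permissive than another, the cook can throw it away.

Such experiments are {\em local membership queries}, introduced by Awasthi,
Feldman and Kanade~\cite{AFK}: the learner may ask for the labels of points
near its random examples. Bary-Weisberg, Daniely and
Shalev-Shwartz~\cite{BDS} studied these queries in the distribution free
setting. Their main theorem~\cite[Theorem 4.3]{BDS} says that changing one
bit at a time suffices to learn DNFs with {\em evident examples}. Our purpose
is to simplify its proof. We also treat the other results of that paper.

\begin{itemize}
\item We use the cook's observation to charge every mistake, positive or
negative, to an example that arrived before one of its terms was revealed.
The expected number of such examples is bounded by a geometric series, and
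this is the only estimate in the proof (Theorem~\ref{thm:main}). We recover
the theorem both for a one-sample algorithm and for the exact algorithm
of~\cite{BDS} (Theorem~\ref{thm:original}).
\item We show that for every fixed $\gamma>0$,
$\left(n^{1-\gamma}\right)$-local queries do not help to learn any of the
classes in the negative results of~\cite{BDS}. For juntas, decision trees,
sparse polynomials and sparse polynomial threshold functions, that paper
proves this for constant locality. This part (Section~\ref{sec:lower}) is
independent of the first, and its gain is in strength rather than length.
\end{itemize}

\section{Previous Work}

\paragraph{Membership Queries}
Reading a term off the neighbors of a positive example goes back to the
algorithms for monotone DNF of Valiant~\cite{Val} and Angluin~\cite{Ang}.
The cook's observation is the familiar fact that a sensitive coordinate
belongs to every certificate (see Nisan~\cite{Nis}). Angluin and
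Kharitonov~\cite{AK} used signature schemes to make the answers to queries
predictable. Section~\ref{sec:lower} has the same aim, but uses no
cryptography.

\paragraph{Local Membership Queries}
The proofs of the main theorem that we know are in~\cite{BDS} and, for a
variant of the assumption, in Bary's thesis~\cite{Bary}. Both build candidate
terms from one sample and test them on a second. For each kind of error, the
analysis in~\cite{BDS} splits the terms into light and heavy ones, bounds the
heavy ones by an exponential estimate and a union bound, and then applies
Markov's inequality. It uses no information about the candidates produced by
non-evident examples. We keep their candidates and their test against negative
examples. The new step is to use the fact that {\em every} candidate contains
a true term. The reduction in Section~\ref{sec:match} is from~\cite{BDS}, as
are the replication map, the two majority constructions and the equality test
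in Section~\ref{sec:lower}. What we add there is the random choice of the
copies that vote.

\paragraph{Leave-One-Out Arguments}
Bounding the expected loss by counting leave-one-out mistakes is a classical
method of Vapnik and Chervonenkis~\cite{VC}; see also Haussler, Littlestone
and Warmuth~\cite{HLW}. We use only the symmetry of an i.i.d.\ sample.

\section{Setting}

Let $\cx_n=\{-1,1\}^n$. The {\em neighbors} of $\x\in\cx_n$ are the points
$\x^{\oplus j}$ obtained by flipping one coordinate $j$. A learner sees
i.i.d.\ points from an unknown distribution $\cd$ on $\cx_n$, labelled by an
unknown target $h^\star:\cx_n\to\{0,1\}$. A {\em $q$-local query} asks for the
value of $h^\star$ at a point within Hamming distance $q$ of one of these
examples. The loss of a hypothesis $\hat h$ is
$L(\hat h)=\Pr_{\x\sim\cd}(\hat h(\x)\ne h^\star(\x))$.

\begin{definition}
An algorithm {\em learns} a family of pairs $(\cd,h^\star)$ {\em with
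$q$-local queries} if all its queries are $q$-local and, for every pair in the
family and every $\epsilon>0$, it achieves $L(\hat h)<\epsilon$ with
probability at least $\frac34$. Its sample size, its running time and the time
to evaluate $\hat h$ must be polynomial in $n$ and $1/\epsilon$.\footnote{We
let the learner know $\epsilon$. A learner that is handed only $m$ examples can
take $\epsilon=1/j$ for the largest $j\le m$ that its sample supports.}
\end{definition}

To learn a class of functions is to learn its members under all
distributions. PAC learning is learning without queries.

\section{Learning DNFs with Evident Examples}

We identify a term with the subcube of points that satisfy it. Fix a DNF for
$h^\star$ with $d$ terms, so that the positive points form the union of these
$d$ subcubes.

\begin{definition}
A point $\x$ is {\em evident} for a term $T$ if $\x\in T$ and no other term
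contains $\x$ or a neighbor of $\x$. For $0<\alpha\le1$, the DNF has {\em
$\alpha$-evident examples} under $\cd$ if each term $T$ satisfies
\[
\Pr_{\x\sim\cd}(\x\text{ is evident for }T)\ \ge\
\alpha\Pr_{\x\sim\cd}(\x\in T).
\]
\end{definition}

This restates Definitions 4.1 and 4.2 of~\cite{BDS}, where $\alpha$ is $1/n$
or, more generally, $n^{-c}$ for a constant $c$.

\subsection{An algorithm}

For a positive point $\x$, querying its $n$ neighbors determines the subcube
\[
C(\x)=\{\z\in\cx_n \;:\; z_j=x_j\text{ for every $j$ with }
h^\star(\x^{\oplus j})=0\}.
\]

\begin{algorithm}[ht]
\caption{}\label{alg}
\textbf{Input:} A sample $S$ of $m$ labelled examples\\
\textbf{Output:} A DNF formula $\hat h$
\begin{algorithmic}
\STATE List the {\em candidates} $C(\x)$, for the positive examples $\x$ in $S$
\STATE Return the union of the candidates that contain no negative example of
$S$ and no strictly smaller candidate
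\end{algorithmic}
\end{algorithm}

The algorithm makes at most $nm$ queries, all $1$-local, and runs in time
$O(nm^2)$.

\begin{theorem}\label{thm:main}
For a $d$-term DNF with $\alpha$-evident examples, Algorithm~\ref{alg}
satisfies
\[
\E L(\hat h)\le\frac{2d}{\alpha(m+1)}.
\]
Hence, by Markov's inequality, $m\ge 8d/(\alpha\epsilon)$ examples give
$L(\hat h)<\epsilon$ with probability at least $\frac34$. In particular,
poly-sized DNFs with evident examples are learnable with $1$-local queries.
\end{theorem}

\noindent{\bf Idea} An evident example reveals its term $T$. By the next
claim, every later example in $T$ produces either $T$ itself or a larger
subcube, which is discarded. So only examples that arrive before their term is
revealed can do harm.

\begin{claim}\label{claim}
If $\x$ lies in a term $T$, then $T\subseteq C(\x)$, with equality if $\x$ is
evident for $T$.
\end{claim}

\begin{proof}
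Flipping a coordinate that is free in $T$ keeps $\x$ positive. So $C(\x)$
fixes only coordinates that $T$ fixes, and to the same values. If $\x$ is
evident, flipping a coordinate that $T$ fixes leaves $T$ and enters no other
term, so $C(\x)$ fixes all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $\x_0,\dots,\x_m$ independently from $\cd$. Call an index $t$ a {\em
mistake} if the algorithm, run on the other $m$ examples, misclassifies
$\x_t$. By symmetry, the expected number of mistakes is $(m+1)\E L(\hat h)$.

Call $t$ {\em early} if $\x_t$ lies in a term for which none of
$\x_0,\dots,\x_{t-1}$ is evident. In expectation, a term of probability $p>0$
accounts for at most
\begin{equation}\label{eq:geo}
\sum_{t=0}^{m}p\,(1-\alpha p)^t\le\frac1\alpha
\end{equation}
early indices, giving at most $d/\alpha$ in all. It remains to show that, for
each label, there are no more mistakes with that label than early indices.

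{\em A positive mistake $t$ is itself early.} Otherwise $\x_t$ lies in a term
$T$ with an earlier evident example, so $T$ is a candidate in the run that
omits $t$. It contains no negative example. Nor does it contain a smaller
candidate, since $C(\x)\subseteq T$ gives $\x\in T$ and hence
$T\subseteq C(\x)$. So $T$ is kept and $\x_t$ is classified correctly.

{\em A negative mistake $t$ is determined by an early index.} The run that
omits $t$ keeps some candidate $C(\x_i)$ containing $\x_t$. Thus $t$ is the
only index of a negative example in $C(\x_i)$, and $i$ determines $t$. If $i$
were not early, $\x_i$ would lie in a term $T$ with an earlier evident example.
That example is positive, so it is not the omitted one, and $T$ is a candidate.
But $T\subseteq C(\x_i)\setminus\{\x_t\}$, so $C(\x_i)$ would not have been
kept.
\end{proof}

Theorem 4.3 of~\cite{BDS} is stated for a particular algorithm. It lists the
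candidates of a sample $S_1$ of size $m_1$, and returns the union of those
that contain no negative example of an independent sample $S_2$ of size $m_2$.
The same reasoning applies to it.

\begin{theorem}\label{thm:original}
For a $d$-term DNF with $\alpha$-evident examples, the two-sample algorithm
satisfies
\[
\E L(\hat h)\le\frac{d}{\alpha(m_1+1)}+\frac{m_1}{m_2+1}.
\]
Hence $m_1\ge 8d/(\alpha\epsilon)$ and $m_2\ge 8m_1/\epsilon$ give
$L(\hat h)<\epsilon$ with probability at least $\frac34$.
\end{theorem}

\begin{proof}
A term with an evident example in $S_1$ is listed and kept. So a term of
probability $p$ contains a misclassified test point with probability at most
$p(1-\alpha p)^{m_1}$. This is the smallest of the $m_1+1$ summands
in~\eqref{eq:geo} for $m=m_1$, so it is at most $1/(\alpha(m_1+1))$.

Now fix $S_1$ and append the test point to $S_2$. A misclassified negative
test point is the only negative one among these $m_2+1$ examples in some
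candidate. At most $m_1$ indices have this property, so by symmetry the last
index has it with probability at most $m_1/(m_2+1)$. The final assertion is
Markov's inequality.
\end{proof}

The sample sizes used in~\cite{BDS} satisfy these conditions, so this
includes their theorem as stated.

\subsection{A matching lower bound}\label{sec:match}

For completeness we recall, with its original argument, the evidence that the
queries are needed.

\begin{theorem}[{\cite[Theorem 4.4]{BDS}}]
If poly-sized DNFs with evident examples are learnable without queries, even
for $\alpha=1$, then poly-sized decision trees are PAC learnable.
\end{theorem}

\begin{proof}
The accepting leaves of a tree are pairwise disjoint subcubes $T$. The
subcubes $T\times T\subseteq\cx_{2n}$ are at pairwise distance at least $2$,
so every positive point of the DNF they form is evident. This DNF gives
$(\x,\x)$ the label that the tree gives $\x$. Learn it from the doubled
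examples and return $\x\mapsto\hat h(\x,\x)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix $0<\gamma<1$. A junta with $K$ relevant variables has size $2^K$. A
polynomial, or the threshold function it defines, has size at most $s$ if it
has at most $s$ monomials and degree at most $\log_2 s$. In the other classes,
size counts leaves, states, terms, halfspaces or gates. The poly-sized members
of a class are learnable if, for every constant $a$, the members of size at
most $n^a$ are. Queries of a given locality {\em cannot help} if learnability
with them implies PAC learnability.

Let $N=nk$. Write $\z\in\cx_N$ as $k$ blocks $\z^1,\dots,\z^k\in\cx_n$, and put
$\varphi(\x)=(\x,\dots,\x)$. A majority over all $k$ blocks withstands local
changes, but its size can be exponential in $k$. We instead let a constant
number of random blocks vote. A local query is unlikely to touch half of them.

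Let $r$ be odd and $J=(j_1,\dots,j_r)\in[k]^r$. A {\em $J$-vote} for
$h:\cx_n\to\{0,1\}$ is a function $g:\cx_N\to\{0,1\}$ such that $g(\z)=h(\x)$
whenever more than half of $\z^{j_1},\dots,\z^{j_r}$ equal $\x$. A class {\em
supports votes} if, for all $s\ge2$ and all $k,r,J$, each member of size at
most $s$ has a $J$-vote in the class of size at most $Ns^{r+1}$.

\begin{lemma}\label{lem:vote}
If a class supports votes, then $\left(n^{1-\gamma}\right)$-local queries
cannot help to learn its poly-sized members.
\end{lemma}

\begin{proof}
Let $\ca$ learn the members of size at most $N^2$ on $N$ variables with
$N^{1-\gamma}$-local queries. Fix $c$ such that $\ca$ uses at most $N^c$
examples and steps whenever $N\ge\max\{2,1/\epsilon\}$. To learn a target
$h^\star$ of size at most $s$ on $n$ variables, where $s\ge 2$, set
\[
u=\lceil 2(c+1)/\gamma\rceil,\qquad r=2u-1,\qquad
k=\left\lceil\max\{s^{r+1},\,n^{2/\gamma},\,1/\epsilon,\,12\cdot2^r\}\right\rceil .
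\]
The constant $r$ depends only on $\ca$ and $\gamma$, so $N=nk$ is polynomial
in $n$, $s$ and $1/\epsilon$.

Given examples $(\x_i,y_i)$, the learner $\cb$ runs $\ca$ on the examples
$(\varphi(\x_i),y_i)$. It answers each query with the label of a nearest
example, and gives up if a query is not local or $\ca$ exceeds $N^c$ steps. If
$\ca$ returns $\hat h$, then $\cb$ returns $\hat h\circ\varphi$.

For the analysis only, draw $J\in[k]^r$ uniformly and independently, and let
$g_J$ be a $J$-vote for $h^\star$ of size at most $Ns^{r+1}\le N^2$. Since
$g_J\circ\varphi=h^\star$, the examples given to $\ca$ are a sample from
$\varphi(\cd)$ labelled by $g_J$. So if the queries were answered by $g_J$,
then $\hat h\circ\varphi$ would have loss less than $\epsilon$ with
probability at least $\frac34$.

Fix the sample and the coins of $\ca$. This fixes the queries that $\cb$
answers, independently of $J$. Let $\z$ be one of them, answered using
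$\varphi(\x_i)$. The fraction of blocks of $\z$ that differ from $\x_i$ is at
most
\[
N^{1-\gamma}/k=nN^{-\gamma}\le N^{-\gamma/2}.
\]
If $g_J(\z)\ne y_i$, then at least $u$ entries of $J$ point to such blocks.
This has probability at most $2^rN^{-\gamma u/2}\le2^rN^{-c-1}$. Hence, except
with probability $2^r/N\le\frac1{12}$, all the answers of $\cb$ agree with
$g_J$, and then the simulated run coincides with the run answered by $g_J$.
Therefore $\cb$ succeeds with probability at least $\frac23$. The usual
repetition with accuracy $\epsilon/2$, followed by validation on fresh
examples, raises this to $\frac34$.
\end{proof}

\begin{corollary}\label{cor:votes}
$\left(n^{1-\gamma}\right)$-local queries cannot help to learn poly-sized
juntas, decision trees, automata, polynomials or polynomial threshold
functions.
\end{corollary}

\begin{proof}
We check that these classes support votes. For the first three, take
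\[
g(\z)=\maj\left(h(\z^{j_1}),\dots,h(\z^{j_r})\right).
\]
If $h$ is a junta, $g$ depends on at most $r\log_2s$ variables. If $h$ is a
tree, running $r$ copies one after another gives a tree with at most $s^r$
leaves. If $h$ is an automaton, keep the current position and the states of
$r$ copies, and advance each copy only within its block. This takes at most
$(N+1)s^r\le Ns^{r+1}$ states.

For the last two, take $g(\z)=h(\maj(\z^{j_1},\dots,\z^{j_r}))$, with the
majority taken coordinatewise. Each monomial becomes a $\pm1$-valued function
of at most $r\log_2s$ variables, and so expands into at most $s^r$ monomials.
The new polynomial has degree at most $r\log_2s$ and at most $s^{r+1}$
monomials.
\end{proof}

The coefficients in each such expansion have absolute value at most $1$. So
the proof also covers the variant in~\cite{BDS} that uses the $\ell^1$ norm of
the coefficients in place of their number.

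For the remaining classes we keep the equality test of~\cite{BDS}. Here the
tests in a decision list are terms, and circuits have their negations at the
inputs. The depth bound is any nondecreasing function $\Delta(n)\ge2$
(monotonicity is implicit in the padding argument of~\cite{BDS}).

\begin{corollary}[{\cite[Corollary 5.2]{BDS}}]
$\left(n^{1-\gamma}\right)$-local queries cannot help to learn poly-sized
DNFs, decision lists, intersections of halfspaces, depth-$\Delta$ circuits or
depth-$\Delta$ threshold circuits.
\end{corollary}

\begin{proof}
Choose $k$ as in Lemma~\ref{lem:vote}. The condition $U(\z)$ that some block
differs from $\z^1$ is a disjunction of fewer than $2N$ terms of width two.
For DNFs, decision lists, threshold circuits and circuits with an OR on top,
take $g(\z)=h^\star(\z^1)\vee U(\z)$. The new terms go at the head of the list
or into the top gate, with weights large enough to force acceptance in the
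threshold case. For intersections of halfspaces and circuits with an AND on
top, add the negations of these terms to get
$g(\z)=h^\star(\z^1)\wedge\neg U(\z)$. In each case $g$ is in the class, has
size at most $s+2N\le N^2$, and satisfies $g\circ\varphi=h^\star$.

Since $N^{1-\gamma}<k$, a local query leaves some block of an example intact.
So it either equals that example or satisfies $U$, and in the latter case its
label is a constant. The simulation in Lemma~\ref{lem:vote} can therefore
answer exactly as $g$ does. For circuits, where the top gate is unknown, try
both constants and select by repetition and validation.
\end{proof}

\section{Conclusion and Future Work}

Learning with evident examples rests on two facts. The subcube read off a
positive example contains every term through that example, and a term is hit
at most $1/\alpha$ times in expectation until it is revealed. It would be
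interesting to know whether the resulting sample size
$O(d/(\alpha\epsilon))$ has the right dependence on $\alpha$.

It was conjectured in~\cite{BDS} that, for some $a>0$, queries of locality
$n^a$ do not yield efficient learners for juntas, decision trees, sparse
polynomials or their threshold functions. Corollary~\ref{cor:votes} gives this
for every $a<1$, under the necessary assumption that the class is not PAC
learnable. For juntas and decision trees, Vardi~\cite{Var} recently derived
that assumption from subexponential hardness of learning with errors. Our
argument does not reach locality $\delta n$ for a constant $\delta>0$, where
it would need a growing number of voters.

\end{document}
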